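# A Short Stationarity Proof and a Counterexample for a Trust-Region-Type Method for Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that, for a continuously differentiable mapping, every accumulation point of the smoothing method of Ji, Wang, and Li is stationary over the semidefinite cone for the merit function at the limiting smoothing parameter. If this parameter is zero, every accumulation point solves the complementarity problem. An example shows that the parameter can stay positive, and the limit can be nonstationary for the unsmoothed merit function, even for a strongly monotone mapping. For monotone mappings, deleting the constraint from the subproblem makes every accumulation point a solution.

## 1. Introduction

Let $S$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm, and let $S_+$ be its positive semidefinite cone. Given a continuously differentiable $F:S\to S$, the semidefinite complementarity problem SDCP($F$) asks for a matrix $X$ with
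$$X\in S_+,\qquad F(X)\in S_+,\qquad \langle X,F(X)\rangle=0. \tag{1}$$
Ji, Wang, and Li [1] proposed a method for (1). It combines a regularized step of the kind used by Kanzow, Nagel, Kato, and Fukushima [2] with a smoothing update of the kind used in [3, 4].

For $\mu\ge0$, put
$$\varphi_\mu(X,Y)=X+Y-(X^2+Y^2+2\mu^2I)^{1/2},\qquad \Phi_\mu(X)=\varphi_\mu(X,F(X)),\qquad H_\mu=\|\Phi_\mu\|^2 .$$
The function $\varphi_\mu$ is analytic wherever the matrix under the root is positive definite, and in particular everywhere if $\mu>0$. Tseng [5] showed that $\|\varphi_0\|^2$ is differentiable on $S\times S$; we use this only so that the next definition makes sense for $\mu=0$.

Let $\Omega$ be $S_+$, as in [1], or $S$. We call $X\in\Omega$ *stationary for $H_\mu$* if
$$\langle\nabla H_\mu(X),Z-X\rangle\ge0\qquad\text{for all }Z\in\Omega. \tag{2}$$
For $\Omega=S_+$, this is the KKT system of the problem $\min_{S_+}H_\mu$ considered in [1, (20)].

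The main result of [1], Theorem 9, asserts that all accumulation points of the method are stationary. Its proof obtains stationarity for $H_0$ from [1, Lemma 6], which assumes that the smoothing parameters $\mu_k$ tend to zero. That assumption is not verified in the proof. We establish the following, with $\mu_*=\lim\mu_k$.

* Every accumulation point is stationary for $H_{\mu_*}$. If $\mu_*=0$, it even solves (1). Monotonicity of $F$ is not needed (Theorem 3).
* One cannot replace $H_{\mu_*}$ by $H_0$, even for strongly monotone $F$ (Theorem 7). Thus **[1, Theorem 9] is false if it is read as a statement about $H_0$ with no hypothesis on $\mu_k$**. The same example refutes [1, Theorem 11 and Corollary 12].
* For monotone $F$, the conclusions of those three results hold if the subproblem is solved over $\Omega=S$ (Theorem 5 and Corollary 6).

The proof of Theorem 3 is short because it first separates $\mu_*=0$ from $\mu_*>0$. When $\mu_*=0$, one nonincreasing scalar sequence does the work of Lemmas 6–8 and 10 of [1]. This case needs no limit of gradients at a nonsmooth point, no bound on the regularization parameter, and no induction over level sets. Adding a multiple of $\mu_k$ to obtain a monotone sequence is a known device in smoothing methods; see Bian and Chen [6].

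When $\mu_*>0$, the objective is eventually fixed and smooth, and our ingredients are standard. The closest arguments are those of [1, 2], of Kanzow and Mehlitz [7] for proximal gradient methods, and of vom Dahl, De Marchi, and Kanzow [8] for proximal quasi-Newton methods. We condense them into one count of the visits to a ball. This removes the separate lemmas on the existence of successful steps and the distinction between bounded and unbounded regularization parameters.

Section 2 states the method. Section 3 proves the convergence results, Section 4 gives the counterexample, and Section 5 concludes.

## 2. The Algorithm

Write $\kappa=\sqrt{2n}$ and $Q_k(\Delta)=\|\Phi_{\mu_k}(X^k)+D\Phi_{\mu_k}(X^k)\Delta\|^2$.

**Algorithm 1.**

(S0) Take $0<\rho_1<\rho_2<1$, $0<\sigma_1<1<\sigma_2$, $0<c_{\min}\le c_0\le c_{\max}$, $\eta,\varepsilon\in(0,1)$, $\mu_0>0$, and $X^0\in\Omega$. Put $\beta_0=\|\Phi_0(X^0)\|$. Repeat (S1)–(S4) for $k=0,1,\dots$

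(S1) Let $\Delta_k$ minimize $\frac12c_k\|\Delta\|^2+Q_k(\Delta)$ subject to $X^k+\Delta\in\Omega$.

(S2) Put
$$p_k=H_{\mu_k}(X^k)-Q_k(\Delta_k),\qquad r_k=\frac{H_{\mu_k}(X^k)-H_{\mu_k}(X^k+\Delta_k)}{p_k},$$
with $r_k=1$ if $\Delta_k=0$. If $r_k\ge\rho_1$ (a *success*), put $X^{k+1}=X^k+\Delta_k$. Otherwise (a *failure*), put $X^{k+1}=X^k$.

(S3) If
$$\|\Phi_0(X^{k+1})\|\le\max\{\eta\beta_k,\ \varepsilon^{-1}\|\Phi_0(X^{k+1})-\Phi_{\mu_k}(X^{k+1})\|\}, \tag{3}$$
put $\beta_{k+1}=\|\Phi_0(X^{k+1})\|$ and pick $\mu_{k+1}\in(0,\mu_k/4]$. Otherwise keep both values.

(S4) After a failure, put $c_{k+1}=\sigma_2c_k$. After a success, let $c_{k+1}$ be the point of $[c_{\min},c_{\max}]$ nearest to $c_k$ if $r_k<\rho_2$, and nearest to $\sigma_1c_k$ if $r_k\ge\rho_2$.

The method of [1] has $\Omega=S_+$, a further upper bound on $\mu_{k+1}$ when (3) holds, and the initial value
$$\mu_0=\Big(\frac{\varepsilon\beta_0}{2(1+\nu)\kappa}\Big)^2, \tag{4}$$
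where $\nu>0$ is a constant, written $\mu$ there. The ranges of $\eta$ and $\varepsilon$ are not stated in [1]; we take those that its proofs require. Every infinite run of that method is then a run of Algorithm 1.

Comparing $\Delta_k$ with the feasible point $0$ in (S1) gives
$$H_{\mu_k}(X^k)\ge p_k\ge\tfrac12c_k\|\Delta_k\|^2. \tag{5}$$
Hence $r_k$ is well defined and $H_{\mu_k}(X^{k+1})\le H_{\mu_k}(X^k)$. Also, $X^k\in\Omega$ and $c_k\ge c_{\min}$ for all $k$.

We need two well-known facts about the smoothing function [5, 9].

**Lemma 2.** *(i) $\|\Phi_\mu(X)-\Phi_{\mu'}(X)\|\le\kappa|\mu-\mu'|$ for $\mu,\mu'\ge0$. (ii) If $\Phi_0(X)=0$, then $X$ solves (1).*

*Proof.* Let $Y=F(X)$. For (i), diagonalize $X^2+Y^2$ and note that $\mu\mapsto\sqrt{\lambda+2\mu^2}$ is $\sqrt2$-Lipschitz for $\lambda\ge0$.

For (ii), squaring $X+Y=(X^2+Y^2)^{1/2}$ and taking traces gives $\langle X,Y\rangle=0$. The matrix square root preserves the semidefinite order, so $X+Y\succeq(X^2)^{1/2}\succeq X$. Thus $Y\succeq0$, and likewise $X\succeq0$. ∎

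## 3. Convergence Analysis

The sequence $\mu_k$ is nonincreasing. Its limit $\mu_*$ is zero if (3) holds infinitely often. Otherwise $\mu_k=\mu_*>0$ for all large $k$.

**Theorem 3.** *Let $F$ be continuously differentiable, and let $\{X^k\}$ be generated by Algorithm 1. Then every accumulation point is stationary for $H_{\mu_*}$. If $\mu_*=0$, then $\Phi_0(X^k)\to0$, $\Phi_{\mu_k}(X^k)\to0$, and every accumulation point solves (1).*

*Proof. Case 1: $\mu_*=0$.* Put $v_k=\|\Phi_{\mu_k}(X^k)\|+\kappa\mu_k$. By Lemma 2(i),
$$v_{k+1}\le\|\Phi_{\mu_k}(X^{k+1})\|+\kappa\mu_k\le v_k .$$
So $v_k$ has a limit $v\ge0$, which is also the limit of $\|\Phi_{\mu_k}(X^k)\|$ and of $\|\Phi_0(X^k)\|$. Since (3) holds infinitely often, $\beta_k\to v$ as well, and passing to the limit in (3) gives $v\le\eta v$. Hence $v=0$. Every accumulation point is therefore a zero of $\Phi_0$. It solves (1), and it is stationary because it minimizes $H_0$.

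*Case 2: $\mu_*>0$.* Discard finitely many iterations and renumber, so that $\mu_k=\mu_*$ for all $k$. Omit the subscript $\mu_*$.

Suppose that an accumulation point $X^*$ is not stationary. Then there are a closed ball $N$ centered at $X^*$ and a number $\gamma>0$ such that $c_k\|\Delta_k\|\ge\gamma$ whenever $X^k\in N$. Otherwise, along some sequence of indices we would have $X^k\to X^*$ and $c_k\Delta_k\to0$, hence $\Delta_k\to0$. The optimality condition of (S1),
$$\langle c_k\Delta_k+\nabla Q_k(\Delta_k),\,Z-X^k-\Delta_k\rangle\ge0\qquad(Z\in\Omega), \tag{6}$$
would then give (2) at $X^*$ in the limit. Thus, for $X^k\in N$, (5) extends to
$$H(X^0)\ \ge\ p_k\ \ge\ \frac{c_k}{2}\|\Delta_k\|^2\ \ge\ \frac\gamma2\|\Delta_k\|\ \ge\ \frac{\gamma^2}{2c_k}. \tag{7}$$

Since $D\Phi$ is uniformly continuous on bounded sets, $H(X^k+\Delta)-Q_k(\Delta)=o(\|\Delta\|)$ uniformly for $X^k\in N$. By (7), a large $c_k$ forces a small $\Delta_k$, and
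$$|1-r_k|=\frac{|H(X^k+\Delta_k)-Q_k(\Delta_k)|}{p_k}\le\frac{o(\|\Delta_k\|)}{\gamma\|\Delta_k\|/2}.$$
So there is $\bar c\ge\max\{c_0,c_{\max}\}$ such that every iteration with $X^k\in N$ and $c_k\ge\bar c$ succeeds.

The first trial from each new iterate has $c_k\le\bar c$, and a failure only multiplies $c_k$ by $\sigma_2$. Hence every visit to a point of $N$ ends, after finitely many trials, in a success with $c_k\le\sigma_2\bar c$. By (7), this success lowers $H$ by at least $\rho_1\gamma^2/(2\sigma_2\bar c)$. As $H(X^k)$ is nonnegative and nonincreasing, $X^k\in N$ for only finitely many $k$, a contradiction. ∎

The main theorem is now proved. The rest of the paper concerns a separate question: whether $\mu_*=0$ when $F$ is *monotone*, that is, when $\langle X-Z,F(X)-F(Z)\rangle\ge0$ for all $X,Z\in S$.

For $A\in S$, the operator $L_AZ=AZ+ZA$ on $S$ is self-adjoint, and it is invertible if $A\succ0$. Given $(\mu,X,Y)$ with $C=(X^2+Y^2+2\mu^2I)^{1/2}\succ0$, put
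$$A=C-X,\quad B=C-Y,\quad W=L_C^{-1}\varphi_\mu(X,Y),\quad P=L_AW,\quad R=L_BW. \tag{8}$$
Differentiating $C^2$ gives $d\varphi_\mu=L_C^{-1}(L_A\,dX+L_B\,dY)$. With $Y=F(X)$, it follows that
$$D\Phi_\mu(X)=L_C^{-1}\big(L_A+L_B\,DF(X)\big),\qquad \nabla H_\mu(X)=2\big(P+DF(X)^*R\big). \tag{9}$$
The next lemma is a computation from [5, 9], included for completeness.

**Lemma 4.** *Let $\mu>0$. Then $A,B\succ0$. If $F$ is monotone and $Y=F(X)$, then $D\Phi_\mu(X)$ is invertible and $\langle\nabla H_\mu(X),R\rangle\ge4\mu^2\|W\|^2$.*

*Proof.* Let $Au=\lambda u$ with $|u|=1$. Taking squared norms in $Xu=Cu-\lambda u$ gives $2\lambda u^TCu=\lambda^2+|Yu|^2+2\mu^2>0$. So $A\succ0$, and likewise $B\succ0$.

Expanding shows that $AB+BA=\varphi_\mu(X,Y)^2+2\mu^2I$. Hence, for $Z\in S$,
$$\langle L_AZ,L_BZ\rangle=2\operatorname{tr}(AZBZ)+\operatorname{tr}\big((AB+BA)Z^2\big)\ge2\mu^2\|Z\|^2 .$$
If $F$ is monotone, the quadratic form of $DF(X)$ is nonnegative, so
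$$\langle(L_A+DF(X)^*L_B)Z,\ L_BZ\rangle\ge2\mu^2\|Z\|^2 .$$
Thus $D\Phi_\mu(X)^*$ is injective. Taking $Z=W$ gives the last assertion. ∎

**Theorem 5.** *Let $F$ be continuously differentiable and monotone. Suppose that $\{X^k\}$ has an accumulation point $X^*$ that is interior to $\Omega$ or commutes with $F(X^*)$. Then $\mu_*=0$.*

*Proof.* Suppose that $\mu=\mu_*>0$, and form (8) at $(\mu,X^*,F(X^*))$. We claim that $X^*-tR\in\Omega$ for small $t>0$. This is clear at an interior point.

In the commuting case, take $X^*$ and $F(X^*)$ diagonal. Then $R$ is diagonal, with $R_{ii}=-B_{ii}^2/C_{ii}<0$ whenever $X^*_{ii}=0$, and the claim follows. (This sign argument is familiar for vector problems; compare [10].)

Theorem 3 now gives $\langle\nabla H_\mu(X^*),R\rangle\le0$, so $\Phi_\mu(X^*)=0$ by Lemma 4. Since (3) fails for all large $k$, we have in the limit
$$\varepsilon\|\Phi_0(X^*)\|\ge\|\Phi_0(X^*)-\Phi_\mu(X^*)\|=\|\Phi_0(X^*)\|.$$
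Hence $\Phi_0(X^*)=0$ too. This is impossible, because $\Phi_0-\Phi_\mu\succ0$ everywhere. ∎

**Corollary 6.** *Let $F$ be continuously differentiable and monotone, and let $\Omega=S$. If $\{X^k\}$ has an accumulation point, then (3) holds infinitely often, the sequences $\mu_k$, $\Phi_0(X^k)$, and $\Phi_{\mu_k}(X^k)$ tend to zero, and every accumulation point solves (1).*

*Proof.* Every point is interior to $S$, so Theorems 5 and 3 apply. ∎

## 4. A Counterexample

For $\Omega=S_+$, the proof of [1, Theorem 11] infers $\nabla H_\mu=0$ from constrained stationarity. The following result shows that this gap cannot be filled.

**Theorem 7.** *Let $n=2$ and $\Omega=S_+$. Fix $\nu>0$ and any admissible $\rho_1,\rho_2,\sigma_1,\sigma_2,c_{\min},c_0,c_{\max},\eta,\varepsilon$. There are a smooth, strongly monotone $F$ and a matrix $X^0\in S_+$ such that Algorithm 1, initialized by (4), satisfies*
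$$\Delta_k\ne0,\qquad r_k=1,\qquad \mu_k=\mu_0\qquad\text{for all }k,$$
*and converges to a point that is neither stationary for $H_0$ nor a solution of (1).*

### 4.1. The Mapping

We first choose the limit point and the value of $F$ there. Let $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$, and
$$X^*=tE_1,\qquad Y=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad K=L_Y^{-1}E_1=\frac16\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$
Write $P_\mu,R_\mu$ for the matrices in (8) at $(\mu,X^*,Y)$. They are analytic in $\mu\in\mathbb R$ because $Y\succ0$.

For $\mu=0$ and $t\downarrow0$, we have $C=Y+t^2K+O(t^4)$ and $W=tK+O(t^2)$. Therefore
$$R_0=2t^3K^2+O(t^4)=\frac{t^3}{18}\begin{pmatrix}29&-12\\-12&5\end{pmatrix}+O(t^4).$$
Fix $t>0$ so small that $(R_0)_{22}>0$ and $(R_0)_{12}\ne0$. The first sign is opposite to the one found in the commuting case. Since $\langle X^*,Y\rangle=t\neq0$, we also have $\varphi_0(X^*,Y)\ne0$.

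As $\mu\to\infty$, (8) gives $R_\mu/\mu\to-\sqrt2I$, which is linearly independent of $R_0$. By analyticity, $R_\mu$ and $R_0$ are independent except at isolated values of $\mu$. Fix a small $\mu>0$ such that they are independent and
$$(R_\mu)_{22}>0,\qquad \kappa\mu<\varepsilon\|\varphi_0(X^*,Y)\|. \tag{10}$$

Next we choose the derivative $M$ of $F$ at $X^*$. Take $\lambda>0$ so large that $T=\lambda E_2-P_\mu$ satisfies $\langle T,R_\mu\rangle>0$. Let $R'\ne0$ be the component of $R_0$ orthogonal to $R_\mu$. Define $M$ through its adjoint by a perturbed BFGS formula:
$$M^*Z=Z-\frac{\langle R_\mu,Z\rangle}{\|R_\mu\|^2}R_\mu+\frac{\langle T,Z\rangle}{\langle T,R_\mu\rangle}T+\tau\langle R',Z\rangle E_1 .$$
Then $M^*R_\mu=T$ for every $\tau$. The quadratic form of $M$ is positive definite for $\tau=0$, and hence for small $\tau$. The entry $(M^*R_0)_{11}$ is a nonconstant affine function of $\tau$. So we can fix a small $\tau$ with
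$$P_\mu+M^*R_\mu=\lambda E_2,\qquad (P_0+M^*R_0)_{11}\ne0. \tag{11}$$

Finally, we make $\Phi_\mu$ affine near $X^*$. Put $F_1(X)=Y+M(X-X^*)$, and let $\Psi$ be the first-order Taylor polynomial of $\varphi_\mu(X,F_1(X))$ at $X^*$. By Lemma 4, $\partial_Y\varphi_\mu=L_C^{-1}L_B$ is invertible. The implicit function theorem gives a smooth $G$ near $X^*$ with
$$\varphi_\mu(X,G(X))=\Psi(X),\qquad G(X^*)=Y,\qquad DG(X^*)=M.$$
Take a smooth, compactly supported $\chi:S\to\mathbb R$ that equals $1$ near $0$. For small $\delta>0$, define on all of $S$
$$F(X)=F_1(X)+\chi\big((X-X^*)/\delta\big)\big(G(X)-F_1(X)\big).$$
Since $G-F_1$ and its derivative vanish at $X^*$, we have $DF=M+O(\delta)$ uniformly on $S$. Fix $\delta$ so small that $F$ is strongly monotone.

Now $\Phi_\mu=\Psi$ near $X^*$, and (9) and (11) give
$$\nabla H_\mu(X^*)=2\lambda E_2,\qquad (\nabla H_0(X^*))_{11}\ne0 .$$
Thus $X^*$ is stationary for $H_\mu$. It is not stationary for $H_0$, because $X^*\pm tE_1\in S_+$. It does not solve (1), because $\langle X^*,F(X^*)\rangle=t$.

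### 4.2. The Iterates

*Proof of Theorem 7.* By (10) and continuity, there is a ball $N$ centered at $X^*$ on which $\Phi_\mu=\Psi$ and such that, for all $X,Z\in N$,
$$\|\Phi_0(Z)\|>\max\{\eta\|\Phi_0(X)\|,\ \kappa\mu/\varepsilon\},\qquad \|\nabla H_\mu(Z)\|>c_{\max}\|Z-X\|. \tag{12}$$
Let $X^0\in N\setminus\{X^*\}$ be a positive multiple of $E_1$. For the moment, take $\mu_0=\mu$.

We show by induction that $\mu_k=\mu$, $\beta_k=\beta_0$, $c_k\le c_{\max}$, and $X^k$ is a singular matrix in $N\setminus\{X^*\}$. Assume this for $k$, and put $q=\|\Psi\|^2$ and $X^+=X^k+\Delta_k$. Then $Q_k(\Delta)=q(X^k+\Delta)$, so (S1) is a proximal step for $q$.

Let $s$ be the least singular value of $D\Psi$, which is positive by Lemma 4. Adding (6) with $Z=X^*$ to the inequality $\langle\nabla q(X^*),X^+-X^*\rangle\ge0$ gives
$$(c_k+2s^2)\|X^+-X^*\|^2\le c_k\langle X^k-X^*,X^+-X^*\rangle .$$
Hence
$$\|X^+-X^*\|\le\frac{c_{\max}}{c_{\max}+2s^2}\,\|X^k-X^*\|. \tag{13}$$
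So $X^+\in N$ and $\Delta_k\ne0$. The model is exact on $N$, and therefore $r_k=1$, $X^{k+1}=X^+$, and $c_{k+1}\le c_{\max}$. By (12) and Lemma 2(i), the test (3) fails, so $\mu_k$ and $\beta_k$ are kept.

By (6), the matrix $U=c_k\Delta_k+\nabla q(X^+)$ satisfies $U\succeq0$ and $UX^+=0$. It is nonzero by (12), so $X^+$ is singular. If $X^+=X^*$, then $U$, and hence $\Delta_k$, would be a multiple of $E_2$. Then $X^k=tE_1-\Delta_k$ would be nonsingular, contrary to the induction hypothesis. This completes the induction, and (13) gives $X^k\to X^*$.

It remains to satisfy (4). For $a>0$, replace $(F,X^0,\mu)$ by $(aF(\cdot/a),aX^0,a\mu)$. This multiplies all iterates, steps, and residuals by $a$. It preserves $c_k$, $r_k$, the outcome of (3), strong monotonicity, and the stated properties of the limit. The left side of (4) is multiplied by $a$ and its positive right side by $a^2$, so a suitable $a$ makes them equal. ∎

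## 5. Conclusion

For continuously differentiable $F$, stationarity of accumulation points for $H_{\mu_*}$ follows from one monotone scalar sequence and one counting argument. When $\mu_*=0$, the first of these alone shows that accumulation points are solutions. With the semidefinite constraint in the subproblem, even strong monotonicity does not force $\mu_*=0$. Without the constraint, monotonicity and the existence of an accumulation point do.
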